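# STEPS TIMES FEATURES: THE COST OF LOCAL STATISTICS IN FUNCTIONAL DIFFUSION WITH MATÉRN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hierarchical functional diffusion generates a random function from an $L$-dimensional global state and $T$ deterministic denoising steps, in which each query sees its own value and $D_p$ local regression coefficients. We determine the cost of this compression on the $d$-dimensional torus. Let the data and the noise be Matérn fields of half-integer smoothness that differ in smoothness or in anisotropy, and let $s$ be the smoothness of the data. For a smooth window of fixed bandwidth and polynomially bounded stability constants, every sampler has Wasserstein error at least $(L+TD_p)^{-s/d-o(1)}$. This holds for nonlinear, location-dependent denoisers and for every context set. The exponent is attained on fine grids when the global stage is exact and $L$ is at least a small power of $TD_p$. If the bandwidth may shrink between steps, the budget $L+TD_p$ needed for error $\varepsilon$ falls from $\varepsilon^{-d/s+o(1)}$ to $\varepsilon^{-o(1)}$. The lower bound rests on a rigidity theorem for pointwise maps of Gaussian noise, which also applies to stable deterministic samplers built from Fourier neural operators.

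## 1 INTRODUCTION

Diffusion models on function spaces turn a Gaussian field into a sample that can be read at any location (Kerrigan et al., 2023; Lim et al., 2025). A denoiser cannot process a whole function, so each architecture selects a summary of it. The model of Anonymous (2027), which we call HFD, first generates a global state in $\mathbb R^L$. It then denoises the residual at $q$ from the noisy value at $q$ and the $D_p$ coefficients of a local polynomial fit.

HFD bounds the resulting compression error from above. Its end-to-end bound (Theorem 10 there) contains a compression term that does not tend to zero, and no lower bound is given. This leaves a basic question: how accurate can the sampler be, if its denoiser is chosen in the best possible way?

Counting dimensions does not answer it. The query value carries infinitely many degrees of freedom from the noise to the output. Fourier truncation does not answer it either, since a nonlinear or location-dependent update moves energy between frequencies. We use entropy instead. All local statistics along a trajectory fit in a short transcript, and given that transcript the output is a pointwise function of the initial noise. We show that such a function cannot repair a mismatch in fine-scale structure.

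**Our contributions.** We prove a sharp rigidity theorem for measurable pointwise maps with side information (Theorem 1). For mismatched data and noise, it bounds from below the error of every stable HFD sampler with a smooth window (Theorem 2). For Matérn data we match the exponent, and show that a shrinking bandwidth removes the polynomial cost in steps and features (Theorem 4).

## 2 BACKGROUND

**Setup and Notation.** The domain is $\chi=\mathbb R^d/\mathbb Z^d$. The norm $\|\cdot\|$ and the distance $\mathcal W_2$ refer to $L^2(\chi)$, and $e(x)=\exp(2\pi ix)$. We write $\mathsf H$, $\mathsf h$ and $\mathsf I$ for entropy, differential entropy and mutual information, in nats. The quantizer $[x]_\delta=\lfloor x/\delta\rfloor$ acts coordinatewise. The grid $\Lambda_N=(N^{-1}\mathbb Z/\mathbb Z)^d$ has $N^d$ points.

**Matérn Fields.** A stationary field has spectrum $f$ if its covariance is $\sum_{k\in\mathbb Z^d}f(k)e(k\cdot(x-y))$. A Matérn field of smoothness $s>0$ and shape $\Theta\succ0$ is a centered Gaussian field with spectrum
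$$c\,(1+k^T\Theta k)^{-s-d/2},\qquad c>0.$$
The noise $U$ is always Matérn, with smoothness $\nu$, shape $\Theta_U$ and spectrum $g$. The data $F$ has law $\mu_F$ and satisfies $\mathbb E\|F\|^2<\infty$.

**Local Regression.** Fix a $C^\infty$ window $W\ge0$ with compact support in the open unit ball and $W(0)>0$. Let $P_\alpha$, $|\alpha|\le p$, be the $D_p=\binom{p+d}{d}$ tensor Chebyshev polynomials. For a context set $X_m$ and a bandwidth $h\le1/4$, put
$$l_\alpha(V;q)=\frac1m\sum_{x\in X_m\setminus\{q\}}\kappa_\alpha(x-q)V(x),\qquad \kappa_\alpha(z)=h^{-d}(WP_\alpha)(z/h).$$
The coefficients used by HFD solve the normal equations with right-hand side $l$. The matrix of those equations does not depend on $V$, so the two statistics carry the same information. Our Lipschitz constants refer to $l$. For fixed $p$ and uniformly invertible normal equations, this choice changes them by a constant factor. We write $\|V\|_m^2=m^{-1}\sum_{x\in X_m}V(x)^2$.

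**Related Work.** Gottwald et al. (2025) bound the error caused by restricting a denoiser to a window, without compressing that window. Lower bounds are known when the output is a function of a finite code (Luschgy & Pagès, 2002) or lies in a fixed finite-dimensional space (Lanthaler et al., 2022). Pointwise nonlinearities can evade the second kind of bound (Lanthaler et al., 2023a), and together with a single average they give universal approximation (Lanthaler et al., 2023b). Theorem 1 allows arbitrary pointwise nonlinearities.

The transcript method comes from communication complexity. Loukas (2020) used it to bound the product of depth and width in graph networks. Using data processing to rule out coordinatewise transformations is standard in non-interactive simulation (Kamath & Anantharam, 2016). We also use local nondeterminism, in the spirit of Pitt (1978), and Wasserstein continuity of entropy, in the spirit of Polyanskiy & Wu (2016). Scale-by-scale generation appears in Guth et al. (2022), and windows that shrink with the noise level are analyzed by Hunt et al. (2026). Theorem 4(ii) adapts these two ideas to polynomial statistics.

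## 3 SAMPLING WITH LOCAL STATISTICS

A *sampler* is a recursion of the form
$$V_0=U+\mathcal RB,\qquad V_{j+1}(q)=G_j\big(\hat A,q,V_j(q),l(V_j;q)\big),\qquad \hat F=V_T+\mathcal RB'.\tag{1}$$
Here $\mathcal R$ is a linear decoder, the $G_j$ are measurable, and step $j$ uses a bandwidth $h_j$. The random vectors $\hat A,B,B'\in\mathbb R^L$ may depend on $U$ in any way.

Algorithm 2 of HFD, with encoder $S_L$, is the case $B=-S_LU$, $B'=\hat A-S_LV_T$ and $h_j=h$. Its update $G_j$ is a linear combination of $V_j(q)$ and the denoiser. When the signal-to-noise ratio is strictly monotone, every $G_j$ arises from some denoiser.

**Stability.** For $\Gamma\ge1$, we call the sampler *$\Gamma$-stable* if the following hold.

1. There are $\lambda_j\ge0$ with $\lambda_j\lambda_{j+1}\cdots\lambda_{T-1}\le\Gamma$ for every $j$, such that
$$|G_j(a,q,u,l)-G_j(a',q,u',l')|\le\lambda_j|u-u'|+\Gamma(|a-a'|+|l-l'|).$$
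2. The decoder satisfies $\|\mathcal R\|\le\Gamma$, and $|\hat A|$, $|B|$, $|B'|$ and all $\|V_j\|_m$ have second moments at most $\Gamma^2$.

The product of the $\lambda_j$ is the discrete analogue of the query-value part of the Gronwall factor in Theorem 2 of HFD. We allow $\Gamma$ to grow polynomially and require no regularity in $q$.

## 4 THEORETICAL ANALYSIS

### 4.1 Rigidity of Pointwise Maps

Let $\Delta_wF(q)=F(q+we_1)-F(q)$ and $r=\lfloor s\rfloor+1$. We call $F$ *$s$-regular* if:

- **(R1)** $\mathbb E\|\Delta_w^rF\|^2\le Cw^{2s}$ for $0<w\le1$.
- **(R2)** In law, $F=F'+F''$, where $F''$ is a stationary Gaussian field, independent of $F'$, whose spectrum is at least $c|k|^{-2s-d}$ for large $|k|$.

Matérn fields of smoothness $s$ are $s$-regular. We say that the data and the noise are *mismatched* if one of the following holds:

- **(M1)** $F$ is $s$-regular and $s>\nu$.
- **(M2)** $F$ is $s$-regular and $\lfloor s\rfloor<\lfloor\nu\rfloor$.
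- **(M3)** $F$ is Matérn with $s=\nu$, and its shape $\Theta_F$ is not a multiple of $\Theta_U$.

For Matérn fields of half-integer smoothness, these cases cover every difference in smoothness or anisotropy.

**Theorem 1 (Rigidity).** *Suppose the data and the noise are mismatched. There is $c>0$ such that, for every coupling of $F$ and $U$ with a discrete variable $Z$ and every measurable $\Phi$,*
$$\mathbb E\int_\chi|F(q)-\Phi(q,Z,U(q))|^2\,dq\ \ge\ c\,(1+\mathsf H(Z))^{-2s/d}.$$

For Matérn data, a quantizer that ignores $U$ already attains this order (Luschgy & Pagès, 2002). Exact pointwise access to an optimally coupled noise field therefore gains at most a constant factor.

### 4.2 Generation Lower Bound

**Theorem 2 (Steps times features).** *Suppose the data and the noise are mismatched, and fix $\gamma,\eta>0$. For all sufficiently large $n$, every $n^\gamma$-stable sampler with*
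$$L+D_p\sum_{j<T}h_j^{-d}\le n$$
*satisfies $\mathcal W_2(\mu_F,\mu_{\hat F})\ge n^{-s/d-\eta}$. The threshold on $n$ does not depend on the sampler or the context set.*

At a fixed bandwidth, error $\varepsilon$ with $\Gamma$ polynomial in $1/\varepsilon$ thus requires
$$L+TD_p\ \ge\ \varepsilon^{-d/s+o(1)}.\tag{2}$$
No amount of training data, network capacity or context avoids this requirement. Theorem 1 also applies to other architectures.

**Corollary 3.** *Suppose the data and the noise are mismatched, and fix $\gamma>0$. Let $\hat F(q)=\Psi(q,U(q),C)$, where $C\in\mathbb R^n$ is any random vector with $\mathbb E|C|^2\le n^{2\gamma}$ and $\Psi$ is $n^\gamma$-Lipschitz in $C$. Then $\mathcal W_2(\mu_F,\mu_{\hat F})\gtrsim(n\log n)^{-s/d}$ for large $n$.*

A deterministic sampler built from Fourier neural operators (Li et al., 2021) has this form. The vector $C$ lists the retained Fourier coefficients of all hidden fields. Hence $n$ is of the order of evaluations $\times$ layers $\times$ channels $\times$ modes, and the bound applies whenever the two stability conditions hold.

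### 4.3 Matching Upper Bounds

**Theorem 4.** *Let $F$ be Matérn of smoothness $s$, and fix $\theta>0$. Use the Fourier encoder, an exact global stage, and any sufficiently fine regular context grid. There is $\gamma=\gamma(d,s,\nu)$ for which the following hold.*

*(i) Fix $h$. If $n=L+TD_p$ is large and $L\ge n^\theta$, some $n^\gamma$-stable sampler with parameters $L,T,p,h$ has error $O(n^{-s/d}\log^{2s}n)$.*

*(ii) For small $\varepsilon$, some $\varepsilon^{-\gamma}$-stable sampler with $h_j=2^{-j-2}$ has error at most $\varepsilon$, with $T=O(\log(1/\varepsilon))$ and $L,D_p=O(\varepsilon^{-\theta d})$.*

*(iii) If $s=\nu$ and $\Theta_F$ is a multiple of $\Theta_U$, one step that rescales the residual noise has error $O(L^{-(s+2)/d})$.*

By part (i), the product $TD_p$ in (2) is the right quantity, and steps can replace features even when $p=0$. Part (ii) identifies the fixed bandwidth as the source of the polynomial cost. Part (iii) shows that a mismatch hypothesis is necessary.

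These denoisers are explicit constructions, and we do not claim that they minimize the denoising loss. The one in (i) uses the context points as working memory, which the $L^2$ error does not penalize. The one in (ii) applies the same linear rule at every point.

### 4.4 Hierarchical Gaussian Process Mixtures

Cases (M1) and (M2) require neither Gaussian nor stationary data. Suppose that $F$ is Gaussian given a latent variable $a$, with mean $m_a$ and covariance $C_a$, as in Proposition 7 of HFD. Assume $\mathbb E\|m_a\|_{H^s}^2<\infty$ and $C_-\preceq C_a\preceq C_+$. Here $C_\pm$ are Matérn covariances of smoothness $s$, and finitely many modes may be deleted from $C_-$.

The bounds on $m_a$ and $C_a$ give (R1). Writing $C_a=(C_a-C_-)+C_-$ gives (R2). So $F$ is $s$-regular for any law of $a$.

## 5 EXAMPLES

The benchmark in HFD uses $d=2$, isotropic noise with $\nu=3/2$, and four covariance modes. Their stationary, untruncated versions realize our four cases. The table gives the budget $L+TD_p$ for error $\varepsilon$ at a fixed bandwidth.

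| Mode | $s$ | Anisotropy | Case | Budget |
|---|---|---|---|---|
| 0 | $3/2$ | 1.0 | matched | $O(\varepsilon^{-4/7})$ |
| 1 | $1/2$ | 2.5 | (M2) | $\varepsilon^{-4+o(1)}$ |
| 2 | $5/2$ | 1.6 | (M1) | $\varepsilon^{-4/5+o(1)}$ |
| 3 | $3/2$ | 3.5 | (M3) | $\varepsilon^{-4/3+o(1)}$ |

The last three exponents are both necessary and sufficient. The experiments in HFD keep 841 Fourier modes, so they do not test this asymptotic regime.

## 6 CONCLUSION

For mismatched Matérn fields, a stable sampler with a smooth fixed window has the same error exponent as a latent model of dimension $L+TD_p$. Halving the bandwidth at each step makes that budget subpolynomial.

The lower bound leaves three cases open: $s<\nu$ with $\lfloor s\rfloor=\lfloor\nu\rfloor$, samplers that inject fresh noise at every step, and windows of limited smoothness such as the Wendland weight in the image experiments of HFD.

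## A AUXILIARY STATEMENTS

### A.1 Entropy Estimates

**Lemma 1.** *Let $X,X'$ be square-integrable vectors in $\mathbb R^N$, and let $\delta>0$.*

*(a) If $N=1$ and $X'$ is a function of $Y$, then $\mathsf H([X]_\delta\mid Y)\le3+2\mathbb E|X-X'|^2/\delta^2$.*

*(b) With $\Sigma=\mathbb EXX^T$,*
$$\mathsf h(X)-N\log\delta\le\mathsf H([X]_\delta)\le\tfrac12\log\det(I+\Sigma/\delta^2)+3N.$$

*(c) For an independent standard Gaussian vector $\xi$,*
$$|\mathsf h(X+\delta\xi)-\mathsf h(X'+\delta\xi)|\le(N\,\mathbb E|X-X'|^2)^{1/2}/\delta.$$

*Proof.* (a) Cross-entropy against weights proportional to $\exp(-i^2)$ shows that an integer variable has entropy at most one plus its second moment. Apply this to $[X]_\delta-[X']_\delta$.

(b) The first inequality follows from $\mathsf h(X\mid[X]_\delta)\le N\log\delta$. For the second, let $\tilde X$ be uniform on the cell containing $X$, so that $\mathsf h(\tilde X)=\mathsf H([X]_\delta)+N\log\delta$. Since $|\tilde X-X|^2\le N\delta^2$, we have $\mathbb E\tilde X^T(\Sigma+\delta^2I)^{-1}\tilde X\le4N$. Bound $\mathsf h(\tilde X)$ by its cross-entropy against $\mathcal N(0,\Sigma+\delta^2I)$.

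(c) The HWI inequality with zero curvature (Otto & Villani, 2000) states that $\mathsf h(\mu')-\mathsf h(\mu)\le\mathcal W_2(\mu,\mu')\sqrt{\mathcal I(\mu)}$ for densities with finite second moments, where $\mathcal I$ is the Fisher information. Both smoothed laws have $\mathcal I\le N/\delta^2$. □

### A.2 Gaussian Fields on Grids

On a translate of $\Lambda=\prod_i(N_i^{-1}\mathbb Z/\mathbb Z)$, a stationary field with spectrum $f$ has a circulant covariance matrix. Its eigenvalues are
$$|\Lambda|\sum_{v\in\mathbb Z^d}f(k_1+N_1v_1,\dots,k_d+N_dv_d),\tag{3}$$
one for each residue class $k$.

For $U$ on $\Lambda_N$ and $|k|_\infty\le N/2$, the eigenvalue is of order $N^{-2\nu}(N/(1+|k|))^{2\nu+d}$. The average of $|\log(N/(1+|k|))|$ over these $k$ is bounded. Lemma 1(b) therefore gives, for all $\sigma>0$,
$$\mathsf H([U(x+\Lambda_N)]_\sigma)\le N^d\big(\log_+(N^{-\nu}/\sigma)+C\big).\tag{4}$$

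Every residue class contains a frequency with $N\le|k|_\infty\le2N$. Under (R2), all eigenvalues for $F''$ are thus at least $cN^{-2s}$ when $N$ is large. Adding an independent field cannot decrease differential entropy, so for almost every $x$,
$$\mathsf H([F(x+\Lambda_N)]_\delta)\ge N^d\big(\log(N^{-s}/\delta)-C\big).\tag{5}$$

**Lemma 2 (Nondeterminism on stencils).** *Let $M\ge4r$, $w=1/(MN)$ and $\Lambda=x+\Lambda_N$. Let $U^-$ collect the values $U(q+iwe_1)$ for $q\in\Lambda$ and $1\le i\le r$. Then $\operatorname{Cov}(U(\Lambda)\mid U^-)\succeq\sigma^2I$ with $\sigma=cw^\nu$. If $\nu\ge r$, this holds with $\sigma=cw^\nu\sqrt{\log M}$. The constant $c>0$ does not depend on $x$, $M$ or $N$.*

*Proof.* By stationarity take $x=0$. For real vectors $c_0,\dots,c_r$ on $\Lambda$, put $\hat c_i(k)=\sum_qc_i(q)e(k\cdot q)$ and $Q_k(z)=\sum_{i=0}^r\hat c_i(k)z^i$. The polynomial $Q_k$ depends only on $k$ modulo $N$, and
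$$\operatorname{Var}\sum_{i,q}c_i(q)U(q+iwe_1)=\sum_kg(k)\,|Q_k(e(wk_1))|^2.\tag{6}$$

Fix a residue $k^0\in[0,N)^d$ and a power of two $\rho$ with $1\le\rho\le M/(2r)$. Consider the frequencies $k^0+Nv$ with
$$(r+1)\rho\le v_1<2(r+1)\rho,\qquad 0\le v_2,\dots,v_d<\rho.$$
These sets are disjoint for distinct $\rho$, and $g\gtrsim(\rho N)^{-2\nu-d}$ on them. Each splits into $\rho^d$ progressions of length $r+1$ and step $\rho Ne_1$.

Along a progression, the nodes $z_i=e(wk_1)$ lie on the unit circle at mutual distance at least $\rho/M$. Lagrange interpolation gives
$$|\hat c_0(k^0)|=|Q_{k^0}(0)|\le(M/\rho)^r\sum_i|Q_{k^0}(z_i)|.$$
Sum over progressions, scales and residues, using $\sum_{k^0}|\hat c_0(k^0)|^2=N^d|c_0|^2$. Then (6) is at least
$$c\,w^{2\nu}|c_0|^2\sum_\rho(\rho/M)^{2r-2\nu}.$$
The largest $\rho$ contributes a constant to the last sum. If $\nu\ge r$, each of its $\asymp\log M$ terms is at least one. Minimizing (6) over $c_1,\dots,c_r$ gives the conditional variance of $c_0\cdot U(\Lambda)$. □

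### A.3 Kernels Realized by the Local Statistic

As $n\to\infty$, call a quantity *negligible* if it is $O(n^{-J})$ for every $J$. Call it *moderate* if it is bounded by a constant times a power of $n$ whose exponent depends only on $d,s,\nu$. Degrees of trigonometric polynomials are measured in $|\cdot|_\infty$. Fix $c_W>0$ and a smooth $\zeta$, supported in the unit ball, with $\zeta W=1$ on $B(0,c_W)$.

**Lemma 3.** *(a) Let $\mathcal K$ be a trigonometric polynomial with moderate coefficients and degree at most a moderate $\Omega$. Suppose that $\mathcal K$ is negligible outside $B(0,c_Wh)$ and that $h\Omega\gtrsim n^{\theta}$ for a fixed $\theta>0$. Then $\mathcal K-W(\cdot/h)Q$ is uniformly negligible for some trigonometric polynomial $Q$ of degree at most $2\Omega$ with moderate coefficients.*

*(b) If $20\pi dh|k|_\infty\le p$, then $W(z/h)e(k\cdot z)$ is uniformly within $O(\exp(-p))$ of a combination of the $\kappa_\alpha$ with bounded coefficients. The error is zero if $k=0$.*

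*Proof.* (a) The function $\mathcal K-(W\zeta)(\cdot/h)\mathcal K$ is negligible. The Fourier coefficients of $\zeta(\cdot/h)$ beyond degree $\Omega$ have absolute sum $O((h\Omega)^{-J})$ for every $J$. Take $Q$ to be the Fourier truncation of $\zeta(\cdot/h)\mathcal K$ at degree $2\Omega$.

(b) On $[-h,h]^d$ we have $|2\pi k\cdot z|\le p/10$. The Taylor polynomial of degree $p$ has error at most $(p/10)^{p+1}/(p+1)!\le\exp(-p)$. It is therefore bounded by 2 on the cube, and its Chebyshev coefficients are at most $2^{d+1}$. □

## B PROOFS

### B.1 Proof of Theorem 1 under (M1) or (M2)

Write $Y(q)=\Phi(q,Z,U(q))$, $K=\mathsf H(Z)$ and $\varepsilon^2=\mathbb E\|F-Y\|^2$. We may assume that $K$ and $\varepsilon$ are finite. Choose $N\asymp(1+K)^{1/d}$ with $N^d\ge K$, large enough for (5).

Let $M$ be a large constant, $w=1/(MN)$ and $\delta=w^s$. We show that $\varepsilon\le\delta$ is impossible, which proves the theorem. Constants below do not depend on $M$ or $N$. Take $\sigma$ from Lemma 2.

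*Step 1: a second predictor.* Suppose $\varepsilon\le\delta$, and define
$$P(q)=Y(q)-(-1)^r\Delta_w^rY(q)=\sum_{i=1}^r(-1)^{i+1}\binom riY(q+iwe_1).$$
By (R1),
$$\mathbb E\|P-Y\|^2+\mathbb E\|P-F\|^2\le C\delta^2.\tag{7}$$
Put $F^\circ=[F]_\delta$, $P^\circ=[P]_\delta$ and $U^\circ=[U]_\sigma$. With every field evaluated at the single point $q$, the chain rule gives
$$\mathsf H(F^\circ\mid Z,U^\circ)\le\mathsf H(F^\circ\mid P^\circ)+\mathsf H(P^\circ\mid Z,U)+\mathsf I(P^\circ;U\mid Z,U^\circ).\tag{8}$$
The first two terms have bounded integrals over $q$. This follows from (7) and Lemma 1(a), with the predictors $\delta P^\circ(q)$ and $Y(q)$.

*Step 2: the fine digits of the noise carry bounded information.* Fix $\Lambda=x+\Lambda_N$. By Lemma 2, on an enlarged probability space we can write $U(\Lambda)=X+\sigma\xi$, where $\xi$ is standard Gaussian and independent of $(X,U^-)$.

Let $\mathcal G=(X,U^-,Z,U^\circ(\Lambda))$. Conditioning on a discrete variable lowers differential entropy by at most the conditional entropy of that variable. Hence, by Lemma 1(a),
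$$\mathsf h(U(\Lambda)\mid\mathcal G)\ge\mathsf h(\sigma\xi)-K-\mathsf H(U^\circ(\Lambda)\mid X)\ge N^d(\log\sigma-C).$$

For $q\in\Lambda$, the triple $(Z,U^\circ(q),P^\circ(q))$ is a function of $\mathcal G$. Also $\mathsf h(U(q)\mid Z,U^\circ(q))\le\log\sigma$. Therefore
$$\sum_{q\in\Lambda}\mathsf I\big(P^\circ(q);U(q)\mid Z,U^\circ(q)\big)\le\sum_{q\in\Lambda}\big(\log\sigma-\mathsf h(U(q)\mid\mathcal G)\big)\le CN^d,$$
where the last step uses subadditivity. Averaging over $x$ and inserting the result in (8) gives
$$\int_\chi\mathsf H\big(F^\circ(q)\mid Z,U^\circ(q)\big)\,dq\le C.\tag{9}$$

*Step 3: counting on a second grid.* For $N'\ge N$ and $\Lambda'=x+\Lambda_{N'}$,
$$\mathsf H(F^\circ(\Lambda'))\le K+\mathsf H(U^\circ(\Lambda'))+\sum_{q\in\Lambda'}\mathsf H\big(F^\circ(q)\mid Z,U^\circ(q)\big).$$
Average over $x$, apply (4), (5) and (9), and divide by $N'^d$. This yields
$$s\log\frac1{N'w}\le\log_+\frac{N'^{-\nu}}{\sigma}+C.\tag{10}$$

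Under (M1), take $\sigma=cw^\nu$ and $N'=N$. Then (10) gives $s\log M\le\nu\log M+C$.

Under (M2) we have $\nu\ge r$. Take $\sigma=cw^\nu\sqrt{\log M}$ and $N'=\lceil MN(\log M)^{-1/(2\nu)}\rceil$, which is at least $N$ for large $M$. Then (10) gives $\frac s{2\nu}\log\log M\le C$.

Both conclusions fail for a sufficiently large constant $M$. □

### B.2 Proof of Theorem 1 under (M3)

Keep $Y$, $K$ and $\varepsilon$ as above, and let $f$ be the spectrum of $F$. For a vector split into blocks, define the total correlation
$$\mathrm{TC}(X)=\sum_i\mathsf h(X_i)-\mathsf h(X).$$
It is the relative entropy of the joint law with respect to the product of the block laws. We find blocks on which $F$ has more total correlation than $U$, and show that a pointwise map cannot close the gap.

*Step 1: choice of coordinates.* A substitution $q\mapsto Sq$ with $S\in GL_d(\mathbb Z)$ preserves the problem and replaces $\Theta^{-1}$ by $S^T\Theta^{-1}S$. The shapes are not proportional, so the ratio $v^T\Theta_F^{-1}v/v^T\Theta_U^{-1}v$ is not constant on the vectors $e_i$ and $e_i+e_j$. After replacing some $e_i$ by $e_i+e_j$ if necessary, we may assume that the numbers
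$$\beta_i=(\Theta_F^{-1})_{ii}/(\Theta_U^{-1})_{ii}$$
are not all equal.

*Step 2: choice of grids.* For $b\in\mathbb N^d$, let $\Lambda^b=\prod_i((Nb_i)^{-1}\mathbb Z/\mathbb Z)$. Let $f_\infty(k)=c_F(k^T\Theta_Fk)^{-\nu-d/2}$ be the leading part of $f$, and define $g_\infty$ in the same way. Since $f\asymp g$, formula (3) and bounded convergence give, as $N\to\infty$,
$$\frac{\mathsf h(F(\Lambda^b))-\mathsf h(U(\Lambda^b))}{|\Lambda^b|}\to\mathcal J(b):=\frac12\int_{[0,1]^d}\log\frac{\sum_vf_\infty(b\circ(x+v))}{\sum_vg_\infty(b\circ(x+v))}\,dx.$$
Here $\circ$ is the coordinatewise product. By homogeneity, $\mathcal J(M\mathbf 1)=\mathcal J(\mathbf 1)$ for every $M$.

Now take $b=(M,1,\dots,1)$ and let $M\to\infty$. Riemann sums show that, for $0<x_1<1$,
$$M^{2\nu+1}\sum_vf_\infty(b\circ(x+v))\to\sum_{v_1}|x_1+v_1|^{-2\nu-1}\int_{\mathbb R^{d-1}}f_\infty(1,y)\,dy.$$
Completing the square shows that the last integral is $C_{d,\nu}\,c_F(\det\Theta_F)^{-1/2}((\Theta_F^{-1})_{11})^\nu$. The same computation applies to $g_\infty$ and to every axis. When only axis $i$ is refined, $\mathcal J(b)$ thus tends to $c_*+\frac\nu2\log\beta_i$, with $c_*$ independent of $i$.

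These limits are not all equal, so some such $b$ has $\mathcal J(b)\ne\mathcal J(\mathbf 1)$. Along the chain
$$\Lambda^{\mathbf 1}\subset\Lambda^b\subset\Lambda^{M\mathbf 1},$$
the function $\mathcal J$ takes the same value at both ends. It must therefore drop at one of the two inclusions. Call that inclusion $\Lambda\subset\Lambda'$. Its index $\iota$ does not depend on $N$.

Split any translate of $\Lambda'$ into its $\iota$ cosets of $\Lambda$, and put $n'=|\Lambda'|$. By stationarity there is $c_1>0$ such that, for large $N$,
$$\mathrm{TC}(F)-\mathrm{TC}(U)\ge c_1n'.\tag{11}$$

*Step 3: data processing.* Choose a translate on which $\sum_q\mathbb E|F(q)-Y(q)|^2\le n'\varepsilon^2$. On it, set $\tilde F=F+\delta\xi$ and $\tilde Y=Y+\delta\xi$ with an independent standard Gaussian $\xi$. Given $Z$, the blocks of $\tilde Y$ are obtained from those of $U$ through independent channels. Hence
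$$\mathrm{TC}(\tilde Y)\le\mathrm{TC}(\tilde Y\mid Z)+\iota K\le\mathrm{TC}(U\mid Z)+\iota K\le\mathrm{TC}(U)+(\iota+1)K.$$

Lemma 1(c), applied to each block and to the whole vector, and the Cauchy–Schwarz inequality give
$$\mathrm{TC}(\tilde F)\le\mathrm{TC}(\tilde Y)+2n'\varepsilon/\delta.$$

By (3), the covariance of $F$ on $\Lambda'$ is at least $cN^{-2\nu}I$. Adding noise increases each block entropy, so
$$\mathrm{TC}(F)-\mathrm{TC}(\tilde F)\le\mathsf h(\tilde F)-\mathsf h(F)\le Cn'\delta^2N^{2\nu}.$$

Combining these three bounds with (11),
$$c_1\le(\iota+1)K/n'+2\varepsilon/\delta+C\delta^2N^{2\nu}.$$
Take $N$ to be a large constant multiple of $(1+K)^{1/d}$, and $\delta$ a small constant multiple of $N^{-\nu}$. The first and last terms are then at most $c_1/3$ each. Thus $\varepsilon\ge c_1\delta/6\gtrsim(1+K)^{-\nu/d}$. □

### B.3 Proof of Theorem 2 and Corollary 3

*Step 1: the statistic is nearly band-limited.* On the support of $W$, derivatives of $P_\alpha$ of order $J$ are $O((p+1)^J)$. Integration by parts gives, at step $j$ and for every $J$,
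$$|\hat\kappa_\alpha(k)|\le C_J\min\Big\{1,\Big(\frac{p+1}{h_j|k|}\Big)^J\Big\}.$$
For $q\notin X_m$, and hence for almost every $q$,
$$l_\alpha(V_j;q)=\sum_k\hat\kappa_\alpha(k)e(-k\cdot q)\,c_{jk},\qquad c_{jk}=\frac1m\sum_{x\in X_m}e(k\cdot x)V_j(x).\tag{12}$$
Here $|c_{jk}|\le\|V_j\|_m$. Put $\theta=\eta/(2s)$ and $\Omega_j=n^\theta(p+1)/h_j$. Since $(p+1)^d\le d!\,D_p$, we have $\sum_j\Omega_j^d\lesssim n^{1+d\theta}$. For $J>d$, the terms of (12) with $|k|_\infty>\Omega_j$ contribute at most $C_J\Omega_j^dn^{-\theta J}\|V_j\|_m$.

*Step 2: the transcript.* Let $Z$ record $\hat A$, $B$, $B'$ and the real and imaginary parts of $c_{jk}$ for $j<T$ and $|k|_\infty\le\Omega_j$. Each number is taken from the exact trajectory and quantized at mesh $n^{-b}$, for a constant $b$ chosen below. By stability and Lemma 1(b), each entry has entropy $O(\log n)$. Therefore
$$\mathsf H(Z)\lesssim n^{1+d\theta}\log n.$$

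*Step 3: replay.* Let $\tilde A,\tilde B,\tilde B'$ be the quantized vectors, and let $\tilde l_j(q)$ be the truncated and quantized version of (12). Define
$$\tilde V_0=U+\mathcal R\tilde B,\qquad\tilde V_{j+1}(q)=G_j(\tilde A,q,\tilde V_j(q),\tilde l_j(q)),\qquad Y=\tilde V_T+\mathcal R\tilde B'.$$
The statistics are read from $Z$ and are never recomputed. Consequently $Y(q)=\Phi(q,Z,U(q))$ for a measurable $\Phi$, and errors propagate only through the constants $\lambda_j$. Stability gives
$$\|\hat F-Y\|\le\Gamma^2\Big(|B-\tilde B|+|B'-\tilde B'|+T|\hat A-\tilde A|+\sum_{j<T}\|l(V_j;\cdot)-\tilde l_j\|\Big).$$
Since $L,T,D_p\le n$, the right side has root mean square $O\big(n^{C_0}(n^{-b}+n^{-\theta J})\big)$, with $C_0$ independent of $b$ and $J$. Choose $b$ and $J$ so that this is $o(n^{-s/d-\eta})$.

Any coupling of $F$ and $\hat F$ extends, by gluing, to a coupling with $(U,Z)$. Theorem 1 and the triangle inequality give
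$$\mathcal W_2(\mu_F,\mu_{\hat F})\ge c\,n^{-s/d-\eta/2}(\log n)^{-s/d}-o(n^{-s/d-\eta}).$$
This proves Theorem 2.

For Corollary 3, let $Z$ quantize $C$ at mesh $n^{-b}$. Then $\mathsf H(Z)\lesssim n\log n$, and quantization moves the output by at most $n^{\gamma+1/2-b}$. Take $b$ large and apply Theorem 1 in the same way. □

### B.4 Proof of Theorem 4

Let $\Omega_0$ be the largest integer with $(2\Omega_0+1)^d\le L$. The global stage samples the modes $|k|_\infty\le\Omega_0$ of $F$ exactly, and $V_0$ is $U$ with those modes deleted. Let $f$ be the spectrum of $F$, and put $\tau=\sqrt{f/g}$. As a function on $\mathbb R^d$, it satisfies
$$\tau(k)\asymp(1+|k|)^{\nu-s},\qquad|\partial^\beta\log\tau(k)|\lesssim(1+|k|)^{-|\beta|}\quad(\beta\ne0).$$

Applying the Fourier multiplier $\tau$ to $V_0$ produces the remaining modes of $F$ exactly. The final projection is a contraction that fixes this field. If the sampler applies a multiplier $\tilde\tau$ instead, then
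$$\mathcal W_2^2(\mu_F,\mu_{\hat F})\le\sum_{|k|_\infty>\Omega_0}|\tau(k)-\tilde\tau(k)|^2g(k).\tag{13}$$

All steps below are linear, and $V_0$ is mean-square continuous. For fixed parameters, induction on the steps shows that the context sums converge to the corresponding integrals in mean square, uniformly in $q$, as the grid is refined. It therefore suffices to work with integrals. Fix a smooth even $\psi:\mathbb R^d\to[0,1]$ that equals 1 on $|k|\le1$ and 0 on $|k|\ge2$.

**Part (i).** If $TD_p\le L$, take $\tilde\tau=0$, and (13) gives error $O(L^{-s/d})$. Assume now that $TD_p>L$.

*Frequency blocks.* Let $M\ge0$ be the largest integer with $(2M+1)^d\le T$. Put $b=\lfloor p/(20\pi dh)\rfloor$ if $p\ge\log^2n$, and $b=0$ otherwise. Define the carrier frequencies and the cutoff by
$$\Xi=(2b+1)\{-M,\dots,M\}^d,\qquad4\Omega=(2b+1)M+b.$$
Then $\Omega\gtrsim n^{1/d}/\log^2n$. Every frequency with $|k|_\infty\le4\Omega$ has the form $\omega+k'$ with $\omega\in\Xi$ and $|k'|_\infty\le b$.

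*The kernel.* Let
$$\tilde\tau(k)=\tau(k)\,\psi(k/\Omega)\,\big(1-\psi(2k/\Omega_0)\big).$$
The right side of (13) is then $O(\Omega^{-2s})$. The multiplier vanishes on $|k|\le\Omega_0/2$, and its derivatives of order $J$ are $O(|k|^{\nu-s-J})$. Since $\Omega_0\gtrsim n^{\theta/d}$, integration by parts and Poisson summation show that its kernel $\mathcal K$ is negligible outside $B(0,c_Wh)$.

Apply Lemma 3(a), split $Q$ into the frequency blocks, and apply Lemma 3(b) within each block. Up to a negligible error,
$$\mathcal K(x-q)=\operatorname{Re}\sum_{\omega\in\Xi}\sum_\alpha b_{\omega\alpha}\,e(-\omega\cdot q)\,\kappa_\alpha(x-q)\,e(\omega\cdot x),\tag{14}$$
with moderate coefficients $b_{\omega\alpha}$.

*The updates.* Let $\phi_0=0$. Let $\phi_1,\dots,\phi_{|\Xi|-1}$ list $\cos(2\pi\omega\cdot x)$ and $\sin(2\pi\omega\cdot x)$ for one $\omega$ from each nonzero pair $\pm\omega\in\Xi$. Set the remaining $\phi_j$ to zero. At a context point $x$, use
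$$G_j=u\,\frac{1+\phi_{j+1}(x)/(4T)}{1+\phi_j(x)/(4T)}.$$
Then $V_j=(1+\phi_j/(4T))V_0$ on $X_m$, and linearity gives
$$l(\phi_jV_0;q)=4T\big(l(V_j;q)-l(V_0;q)\big).$$

By (14), there are moderate vectors $\pi_j(q)$ such that $\sum_{j<T}\pi_j(q)\cdot l(V_j;q)$ equals $(\mathcal K*V_0)(q)$ up to a negligible error. A query $q\notin X_m$ accumulates this sum through
$$G_0=\pi_0(q)\cdot l,\qquad G_j=u+\pi_j(q)\cdot l\quad(j\ge1).$$

We may take $\lambda_j=1+1/T$, and all other stability constants are moderate. The error is $O(\Omega^{-s})=O(n^{-s/d}\log^{2s}n)$.

**Part (ii).** We may assume $\theta<1/s$. Use $n=1/\varepsilon$ in Lemma 3, and choose $\Omega_0\asymp\varepsilon^{-\theta}$. Let $i_0$ be the largest integer with $2^{i_0+1}\le\Omega_0$. Put $\lambda=2^{\nu-s}$, $\psi_i=\psi(\cdot/2^i)$, and
$$\log\tau_i=\psi_i\log\tau+(1-\psi_i)\,i\log\lambda.$$
On the frequencies of $V_0$, the multiplier $\tau_{i_0}$ is the constant $\lambda^{i_0}$. Moreover,
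$$\log(\tau_{i+1}/\tau_i)=(\psi_{i+1}-\psi_i)\log(\tau/\lambda^i)+(1-\psi_{i+1})\log\lambda.$$
Hence $\tau_{i+1}/\tau_i-\lambda$ is supported in $|k|\le2^{i+2}$, and its derivatives of order $J$ are $O(2^{-iJ})$. Its kernel is $O\big(2^{id}(1+2^i|z|)^{-J}\big)$ for every $J$.

At step $j=i-i_0$, the bandwidth $h_j=2^{-j-2}$ satisfies $2^ih_j\asymp\varepsilon^{-\theta}$. Both parts of Lemma 3 therefore apply with one degree $p\asymp\varepsilon^{-\theta}$. They give an update
$$V\mapsto\lambda V+\pi_j\cdot l(V;\cdot),$$
with a constant moderate vector $\pi_j$, that implements $\tau_{i+1}/\tau_i$ up to a negligible error in operator norm. Include the factor $\lambda^{i_0}$ in the first step.

The updates telescope to $\tau_{i_1}$, where $i_1=i_0+T$. Apart from the factor $\lambda^{i_0}$, each has bounded operator norm. For $T=O(\log(1/\varepsilon))$, the accumulated error is thus negligible and the stability constants are moderate. By (13), the remaining squared error is at most
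$$C\sum_{|k|>2^{i_1}}\big(f(k)+\lambda^{2i_1}g(k)\big)\lesssim2^{-2si_1}.$$
Take $2^{i_1}$ to be a large constant multiple of $\varepsilon^{-1/s}$.

**Part (iii).** Proportional shapes and $s=\nu$ give $\tau(k)=\tau_\infty+O(|k|^{-2})$ for a constant $\tau_\infty$. Take $V_1=\tau_\infty V_0$. By (13), the squared error is at most
$$C\sum_{|k|_\infty>\Omega_0}|k|^{-4-2s-d}\lesssim L^{-2(s+2)/d}.\qquad\square$$
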